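# Uniformly Strict Equilibrium with a Prescribed Margin for Repeated Games with Private Monitoring and No Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equilibrium is robust to the extent that its incentive constraints have slack. We fix the slack in advance: at every private history, every one-shot deviation must cost at least $\eta$ units of stage payoff. We study games with three or more players, private monitoring, public randomization and no communication. Monitoring has full support and satisfies two rank conditions, which are generic when, for example, each player observes a noisy copy of the others' actions. For every $\eta>0$, patient players attain every interior point of a set $V^\eta$. This set contains all payoffs attainable with margin $\eta$ under perfect monitoring or in public equilibria with cheap talk. If it has an interior point and each player has an unambiguously worst profile of opponents' actions, it is the exact limit equilibrium payoff set.

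JEL Classifications: C72, C73, D82

## 1 Introduction

General folk theorems for private monitoring without communication are built on indifference. A player is willing to act on her private signals because several continuation strategies are exactly equally good. It is natural to ask how much cooperation survives if every choice must instead be optimal by a given margin.

McLean, Obara and Postlewaite [14] (henceforth MOP) raise this question for games with cheap talk. For a fixed margin $\eta$, they characterize the limit set $Q^\eta$ of perfect public equilibrium payoffs and give conditions for a folk theorem. Their analysis rests on the public history that the messages create. In this paper we keep the fixed margin and remove the messages.

Let $V^\eta$ be the set of feasible payoffs above MOP's $\eta$-adjusted minmax. It contains $Q^\eta$, and it contains every payoff attainable with margin $\eta$ under perfect monitoring. We assume at least three players, public randomization, full support and two rank conditions, and we obtain two results.

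First, for every $\eta>0$, each interior point of $V^\eta$ is an equilibrium payoff with margin $\eta$ for patient players. It is also approximated by a single profile of finite automata that keeps the margin for all high discount factors and all nearby payoffs and monitoring structures. In this sense, noise, privacy and the absence of communication cost nothing in the limit.

Second, we bound the payoffs of all equilibria with margin $\eta$. The bound equals $V^\eta$ when each player has a worst profile of opponents' actions, as in public good games. For such games we obtain the exact limit set whenever $V^\eta$ has an interior point.

The closest result without communication is Sugaya's generic folk theorem [16]. Its published version treats two players, and earlier working paper versions also treat more. It needs no public randomization and reaches the mixed minmax, but it relies on indifference, as do [8] and [9]. Bhaskar, Mailath and Morris [3] examine the fragility of this kind of indifference. Robust strict constructions are known for monitoring that is almost public [11], or almost public and almost perfect [12]. Our signals may be arbitrarily noisy. Equilibria valid for all high discount factors are studied in [5], whose result for private monitoring is negative and assumes conditional independence.

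We borrow several tools. The block structure, in which one player's binary state controls another's payoff, is from Hörner and Olszewski [9]. Review rounds and messages sent through actions appear in [16], and the value of delaying information in [1], [6] and [10]. Scoring a player against her opponents' signals follows Crémer and McLean [7]. We also use Newman's polynomials [15] in the manner of [2], and test martingales [17], which [4] applies to approximate equilibria of repeated games.

Two steps are new. The first handles histories at which a player's statistic is next to her decision threshold, where she must still prefer her action by $\eta$. We multiply a very small score by a martingale that is exponentially large at such histories and has negligible mean. The second handles a regress: actions that transmit evidence need strict incentives, which require further evidence. We close it with audits of bounded size that audit one another.

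## 2 Preliminaries

### 2.1 Repeated Games with Private Monitoring

**Stage Game**

There are $n\ge3$ players, forming the set $N$. Player $i$ has a finite action set $A_i$ with at least two elements, two of which are labeled $0$ and $1$. Payoffs are $g:A\to\mathbb R^n$, and $V=\mathrm{co}\,g(A)$. The profile $a$ generates private signals $s\in S=\prod_iS_i$, a finite set, with probability $p(s|a)$. We write $p_i$ for the marginal on $S_i$. We assume *full support*: $p_{\min}=\min_{s,a}p(s|a)>0$. Player $i$ sees only her *observation* $o_i=(a_i,s_i)\in O_i=A_i\times S_i$.

**Repeated Game**

Before each period, a public device makes an independent uniform draw from $[0,1]$. There are no messages. A private history $h_i$ lists the draws and $i$'s past observations. A *complete history* lists the draws and everybody's past observations. A pure strategy $\sigma_i$ maps private histories to actions, and payoffs are discounted averages with factor $\delta$. Given $\sigma_{-i}$, Bayes' rule determines $i$'s beliefs at every $h_i$, including those that follow her own deviations.

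### 2.2 Uniformly Strict Equilibrium

**Definition 1 ($\eta$-USE).** A pure profile $\sigma$ is an *$\eta$-uniformly strict equilibrium* if, for every $i$, every private history $h_i$ in any period $t$, and every $a_i'\ne\sigma_i(h_i)$,
$$E\Big[\sum_{t'\ge t}\delta^{t'-t}g_i(a^{t'})\,\Big|\,h_i;\ \sigma\Big]-\eta\ \ge\ E\Big[\sum_{t'\ge t}\delta^{t'-t}g_i(a^{t'})\,\Big|\,h_i;\ a_i'\text{ at }t,\ \sigma\text{ otherwise}\Big].$$

This is MOP's inequality, in the same units, imposed at all private histories. By the one-shot deviation principle, an $\eta$-USE is sequentially rational. Let $E^\eta(\delta)$ be the set of $\eta$-USE payoffs. It is convex, because the first draw can select among equilibria.

## 3 The Limit Equilibrium Payoff Set

### 3.1 A Bounding Set for Equilibrium Payoffs

For $\mu\in\Delta(A_{-i})$, let $m_i^\eta(a_i,\mu)=\max_{a_i'}\big[g_i(a_i',\mu)+\eta1\{a_i'\ne a_i\}\big]$. Define
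$$\underline v_i^\eta=\min_{a\in A}m_i^\eta(a_i,a_{-i}),\qquad \tilde v_i^\eta=\min_{a_i,\mu}m_i^\eta(a_i,\mu),$$
$$V^\eta=\{v\in V:v\ge\underline v^\eta\},\qquad \bar V^\eta=\{v\in V:v\ge\tilde v^\eta\}.$$
The number $\underline v_i^\eta$ is due to MOP. Their Theorem 3 and Lemma 4 show that every $\eta$-uniformly strict perfect public equilibrium payoff with cheap talk lies in $Q^\eta\subseteq V^\eta$.

**Theorem 2.** *For all $\eta>0$ and $\delta\in(0,1)$, $E^\eta(\delta)\subseteq\bar V^\eta$. If monitoring is instead perfect, then $E^\eta(\delta)\subseteq V^\eta$.*

**Proof.** Let $\sigma$ be an $\eta$-USE with payoff $v$, and let $\mu(h_i)$ be $i$'s belief about the current $a_{-i}$. Let $\sigma_i'$ play a maximizer in $m_i^\eta(\sigma_i(h_i),\mu(h_i))$ at each $h_i$. Let $z_t$ be $i$'s payoff from using $\sigma_i'$ for $t$ periods and $\sigma_i$ afterwards. Definition 1 gives
$$z_{t-1}-z_t\ge(1-\delta)\delta^{t-1}\eta\Pr\big(a_i^t\ne\sigma_i(h_i^t)\big),$$
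with the probability computed under $(\sigma_i',\sigma_{-i})$. Summing over $t$,
$$v_i\ge(1-\delta)E\sum_t\delta^{t-1}\big[g_i(a^t)+\eta1\{a_i^t\ne\sigma_i(h_i^t)\}\big]\ge\tilde v_i^\eta .$$
Under perfect monitoring each $\mu(h_i)$ is degenerate, so the bound is $\underline v_i^\eta$. ∎

### 3.2 The Limit Result

We impose two rank conditions.

**Definition 3 (individual identifiability).** For each $j$ and $a_j$, the distributions $p_j(\cdot|a_j,a_{-j})$, $a_{-j}\in A_{-j}$, are linearly independent.

**Definition 4 (joint identifiability).** For each $i$ and $a_{-i}$, the vectors $p(s_i,\cdot\,|a_i,a_{-i})\in\mathbb R^{S_{-i}}$, $(a_i,s_i)\in O_i$, are linearly independent.

The first says that each player can statistically identify the others' actions. The second says that her opponents, by pooling their signals, could statistically identify both her action and her signal.

**Theorem 5.** *Suppose that $n\ge3$ and that $p$ has full support and satisfies individual and joint identifiability. Fix $\eta>0$, $v\in\mathrm{int}\,V^\eta$ and $\epsilon>0$. Then there exist a profile $\sigma$ of finite automata using public randomization, a number $\underline\delta<1$, and a neighborhood of $(g,p)$ with the following property. For every $(g',p')$ in the neighborhood and every $\delta\in(\underline\delta,1)$, $\sigma$ is an $\eta$-USE whose payoff is within $\epsilon$ of $v$.*

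**Theorem 6.** *Under the assumptions of Theorem 5, for every $\eta>0$ and every compact $W\subset\mathrm{int}\,V^\eta$, there is $\underline\delta<1$ such that $W\subseteq E^\eta(\delta)$ for all $\delta\in(\underline\delta,1)$.*

We prove these theorems with three lemmas, using the following notation.

Since $\underline v_i^\eta$ is continuous in $\eta$, we can fix $\eta<\eta'<\kappa$ with $v\in\mathrm{int}\,V^\kappa$. Put $u_i=g_i-v_i$. Player $c(i)=i+1 \pmod n$ is the *controller* of $i$.

Individual identifiability gives, for every $f:A\to\mathbb R$, a function $[f]_j:O_j\to\mathbb R$ with $E\big[[f]_j(o_j)\,|\,a\big]=f(a)$ for all $a$. Joint identifiability gives, for every $o\in O_i$, a function $w_o:O_{-i}\to\mathbb R$ with
$$\sum_{s_{-i}}p(s|a)\,w_o(a_{-i},s_{-i})=1\{(a_i,s_i)=o\}.\tag{1}$$
For $o=(a_i',s_i')$, multiplying $w_o$ by $p_i(s_i'|a_i',a_{-i})$ yields $e_o:O_{-i}\to\mathbb R$ with
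$$E[e_o(o_{-i})\,|\,a,s_i]=1\{o_i=o\}.\tag{2}$$
Replacing one $e_o$ by one minus the sum of the rest, we may assume $\sum_oe_o=1$.

Whenever we study player $i$, her opponents follow their strategies. A random variable is *neutral* if its expectation, given any complete history, does not depend on $i$'s subsequent actions.

### 3.3 A Block Game with Transfers

A *block* has dates $0,\dots,T$. The profile $a^0$ is given and arbitrary, and the players choose actions at dates $1,\dots,T$. Put $x_j=1\{a_j^0=1\}$ and $\chi_i=2x_{c(i)}-1$. For now, an outsider pays $i$ a transfer $\Pi_i$ that depends on the draws and on her opponents' observations in the block. Her payoff is $\sum_{t=0}^{T-1}u_i(a^t)+\Pi_i$.

**Lemma 7.** *There exist $T$, finite-valued public draws, transfers $\Pi_i$, and pure block strategies in which each $j$ plays $x_j$ at date $T$, such that for every $i$, conditional on any $a^0$:*

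*(a) at every private history, every one-shot deviation costs $i$ at least $\eta'$;*

*(b) her expected payoff from conforming is $0$;*

*(c) $\chi_i\Pi_i\le-2$.*

**Proof.** We choose constants in the order $\zeta,R,\nu,C_1,\ell,C_2,J,\gamma$, and finally take $K$ large. The letter $C$ denotes constants independent of $K$. *Negligible* means uniformly $O(e^{-K/C})$.

**Step 1: Strategies.** Let $\bar u=\kappa+\max_{i,a}|u_i(a)|$. Choose $\zeta>0$ with $v+[-5\zeta,5\zeta]^n\subseteq V^\kappa$. If $\underline a^i$ attains $\underline v_i^\kappa$, then
$$u_i(a_i,\underline a^i_{-i})+\kappa1\{a_i\ne\underline a^i_i\}\le-5\zeta\quad\text{for all }a_i.\tag{3}$$
Every point of $V$ is the average payoff of a sequence of pure profiles with bounded cumulative error. So we can choose $R$ with $\bar u+5\zeta\le\zeta R$, and profiles $\alpha^1(x),\dots,\alpha^R(x)$ for each $x\in\{0,1\}^n$, such that
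$$\Big|\sum_{q'\le q}u_i(\alpha^{q'}(x))-5\zeta q\,(2x_{c(i)}-1)\Big|\le\zeta R\quad\text{for all }i\text{ and }q\le R.\tag{4}$$
Choose $\nu\in(0,1/3)$ with $4\nu\bar u\le\zeta$, and $C_1\ge\kappa$ with $\nu C_1\ge R(\bar u+2\zeta)$.

Dates $1,\dots,T-1$ are divided into *rounds* of $K$ *batches* each. A batch has $n+1$ periods in a *short* round and $\ell\ge n+1$ periods in a *long* round. Let $L_r$ be the length of round $r$. After each batch, the device uniformly draws a list $(t_0,t_1,\dots,t_n)$ of distinct dates in that batch.

For an action $a_k$ of a player $k\ne j$, let $1_{a_k}$ be its indicator on $A$. Let $Y_{j,r}(a_k)$ be the average of $[1_{a_k}]_j(o_j^{t_j})$ over the batches of round $r$. After the round, a threshold $\theta_r$ is drawn uniformly from $J$ points. Player $j$ *detects* $a_k$ if $Y_{j,r}(a_k)>\theta_r$. She *reads* the digit $1$ from $k$ if she detects $k$'s action $1$, and the digit $0$ otherwise.

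To choose the $J$ points, fix $J$ disjoint closed intervals of positive length in $[1-2\nu,1-\nu]$. Take $\gamma>0$ such that the intervals are more than $4\gamma$ apart, $4\gamma<\nu$, and $(1+C_1)\gamma\le\zeta$. The statistics $Y$ have at most $K^C$ possible values. We can therefore take one point in each interval at distance at least $K^{-C}$ from all these values.

Each player keeps a *status* in $\{0,1\}^n\cup N$. Round 1 is short, and $j$ plays $x_j$ throughout it. Her status becomes the vector formed by $x_j$ and the digits she reads. Then come $R$ cycles. Cycle $q$ has two parts.

1. In $n+1$ short rounds, each player spells her status in binary, one digit per round. If a player reads the same status from all her opponents, she adopts it.
2. In one long round, player $j$ plays $\underline a^k_j$ if her status is $k\in N$, and $\alpha_j^q(x)$ if it is a vector $x$. In the second case, if she fails to detect $\alpha_k^q(x)$ for some $k\ne j$, her status becomes the least such $k$.

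Thus, whatever she has actually played since date $0$, player $j$ is prescribed a constant action $\sigma_{j,r}(x_j,b_j)$ in round $r$. Here $b_j$ is her record of detections in earlier rounds. At date $T$ she plays $x_j$.

**Step 2: Estimating a player's observations.** Fix $i$ and write $\chi=\chi_i$. Call $0$, $T$ and all the dates $t_0$ and $t_i$ *evidence dates*. Let $\mathcal I$ consist of all actions, all draws and $i$'s signals. The opponents' actions never depend on their signals at evidence dates. Hence, given $\mathcal I$, the profiles $s_{-i}^t$ at those dates are independent, with laws $p(\cdot|a^t,s_i^t)$.

Let $f$ be a function of $i$'s observations $d=(d^t)$ at the evidence dates. It may also depend on the draws and the opponents' actions. Define
$$\hat f=\sum_df(d)\prod_te_{d^t}(o_{-i}^t).$$
This does not involve $i$'s observations, and $E[\hat f\,|\,\mathcal I]=f$ by (2). The map $f\mapsto\hat f$ is linear and fixes constants. It is multiplicative on functions of disjoint sets of dates.

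Let $y_r(a_k)\in\{0,1\}$ indicate whether opponent $k$ plays $a_k$ in round $r$. Thus $y$ is the record that $i$ would have if she made no errors. Over the dates $t_0$ of round $r$, define:

- $U_r$, the average of $u_i$;
- $F_r(a_i)$, the frequency of $a_i$;
- $\varphi_r=1-F_r(\sigma_{i,r}(x_i,b_i))$, the frequency of deviations;
- $\psi_r=1-F_r(\sigma_{i,r}(x_i,y))$.

Let $\mathcal A$ be the event that every $\hat U_r$ and $\hat F_r(a_i)$ is within $\gamma$ of $U_r$ and $F_r(a_i)$. Given $\mathcal I$, these are averages of $K$ independent bounded variables. By Hoeffding's inequality, $\Pr(\mathcal A^c|\mathcal I)$ is negligible. The same bound applies to an error above $\gamma$ in $\hat Y_{i,r}$. Call round $r$ *clear* if $|\hat Y_{i,r}-y_r|\le3\gamma$ in every coordinate.

**Step 3: A small score.** Let $m$ be the number of statistics $Y_{i,r}(a_k)$ in the block. Divide each difference $Y_{i,r}(a_k)-\theta_r$ by a common constant, so that the resulting numbers $z$ satisfy $2^{-H}\le|z|\le1$ for an integer $H=O(\log K)$. Put
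$$P(z)=\prod_{h=0}^H(z+2^{-h})^{2m}.$$
For $z\in[2^{-H},1]$, every ratio $|z-2^{-h}|/(z+2^{-h})$ is at most $1$, and one is at most $1/3$. Hence
$$0\le P(-z)\le9^{-m}P(z),\qquad P(z)\ge e^{-C\log^2K}.$$

For a hypothetical record $b$ of the rounds before $r$, let $\omega_b=\prod P(\pm z)$. The product runs over the statistics of those rounds, with a plus sign where $b$ records a detection. There are at most $2^m$ records, so the weight of the actual record $b_i$ is at least twice the total weight of the others. Define
$$\Phi_r(a_i)=\sum_b\omega_b1\{\sigma_{i,r}(x_i,b)=a_i\},\qquad\Omega_r=\sum_{a_i}F_r(a_i)\Phi_r(a_i),\qquad\Omega=\sum_r\beta^r\Omega_r,$$
where $\beta=e^{-\log^3K}$. The prescribed action maximizes $\Phi_r$, with a lead of at least $e^{-C\log^2K}$.

Expanding the products writes $\Omega_r$ as a linear combination of monomials, each a product of $O(\log K)$ indicators $1\{o_i^t=o\}$. The absolute coefficients sum to at most $K^C$. In particular, $|\Omega_r|\le K^C$.

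**Step 4: The transfer.** Let $\kappa_r=C_1$ if round $r$ is long and $\chi=1$, and $\kappa_r=\kappa$ otherwise. The first part of the transfer is
$$\Pi^1=-\sum_rL_r\big(\hat U_r+\kappa_r1\{\text{all rounds before }r\text{ are clear}\}\,\hat\psi_r\big).$$
The short rounds contribute at most $C_0K$ in absolute value, with $C_0$ independent of $\ell$, $\gamma$ and $K$. Choose $\ell$ with $\ell\zeta R\ge C_0+2$, and then $C_2$ with $|\Pi^1|\le(C_2-2)K$.

Let $\mathcal W_r$ be the event that $|\theta_r-\hat F_r(a_i)|\le2\gamma$ for some $a_i$. Its probability $\epsilon_r$ just before $\theta_r$ is drawn is at most $|A_i|/J$. Choose $J$ so that $C_2\sum_r\epsilon_r\le1$ always, and put
$$\Pi^2=-\chi C_2K\sum_r(1_{\mathcal W_r}-\epsilon_r).$$

For each round $r$, consider the following sequences $\xi$, with one term per batch:

- *own* sequences, $\pm\big([1_{a_k}]_i(o_i^{t_i})-y_r(a_k)\big)$, for $k\ne i$;
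- *opponent* sequences, $\pm\big([1_{a_k}]_j(o_j^{t_j})-\widehat{1_{a_k}(a^{t_0})}\big)$, for $j\ne i$ and $k\ne j$.

Let $\bar\xi\ge1$ bound the absolute values of all these terms and of the hatted own terms. With $\lambda=\gamma/(2\bar\xi^2)$, define
$$\mathcal E(\xi)=e^{-\lambda\gamma K}\prod_{\text{batches}}(1+\lambda\xi).$$
Each factor $1+\lambda\xi$ lies in $[1/2,3/2]$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
$$\mathcal E(\xi)\ge e^{\lambda\gamma K/2}\quad\text{if the average of }\xi\text{ is at least }2\gamma.\tag{5}$$
The estimators are unbiased at every action profile, and each sampled date is uniform in its batch. So periods not yet played contribute zero to the conditional mean of each term of $\xi$, whatever $i$ does. Hence $\mathcal E(\xi)$ is neutral, with mean $e^{-\lambda\gamma K}$. For an own sequence, $\widehat{\mathcal E(\xi)}=\mathcal E(\hat\xi)$. Put
$$\Pi^3=-\chi\sum_{\text{opponent}}\mathcal E(\xi)+\sum_{\text{own}}\Big(-\chi\,\mathcal E(\hat\xi)+\widehat{\mathcal E(\xi)\Omega}\Big).$$

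Multiplying $\mathcal E(\xi)$ by one monomial of Step 3 changes only $O(\log K)$ factors of its hat. Each of these was at least $1/2$ and remains bounded. Thus $|\widehat{\mathcal E(\xi)\Omega_r}|\le K^C\mathcal E(\hat\xi)$. For large $K$ it follows that
$$\chi\Pi^3\le-\sum_{\text{opponent}}\mathcal E(\xi)-\tfrac12\sum_{\text{own}}\mathcal E(\hat\xi).\tag{6}$$

**Step 5: The sign.** Let $\Pi'=\Pi^1+\Pi^2+\Pi^3$. We always have $\chi\Pi'\le C_2K$. We claim that $\chi\Pi'\le-K$ on $\mathcal A$, however $i$ plays.

If some $\mathcal W_r$ occurs, then $\chi\Pi^2\le K-C_2K$, and the claim follows. If an opponent sequence or a hatted own sequence has average at least $2\gamma$, it follows from (5) and (6).

Suppose that neither happens. Then every round is clear. Each $j\ne i$ correctly detects the actions of all players other than $i$, and she detects $a_i$ exactly when $F_r(a_i)>\theta_r$. So after round 1 the opponents share a status $x'$ with $x'_{-i}=x_{-i}$.

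They continue to share a status. Spelling never changes it, because $n\ge3$ and each of them reads it from another opponent of $i$. It switches from $x'$ to $i$ at the end of the first long round in which $F_r(\alpha_i^q(x'))\le\theta_r$. Call this a *failure*. With the record $y$, player $i$ would adopt the common status before every long round, whatever $x_i$ is. In a long round, therefore, $\psi_r$ is the frequency with which she departs from the profile attached to that status, and $|\hat\psi_r-\psi_r|\le\gamma$.

We now show that
$$\chi\sum_{r\text{ long}}(U_r+\kappa_r\psi_r)\ge2\zeta R.\tag{7}$$
Let $\chi=1$. If some long round has $\psi_r\ge\nu$, then (7) follows from the choice of $C_1$. Otherwise there is no failure, and by (4) the sum is at least $4\zeta R-2\nu\bar uR\ge2\zeta R$.

Let $\chi=-1$. Before a failure we have $\psi_r<2\nu$, so the term of cycle $q$ is at most $u_i(\alpha^q(x'))+\zeta$. The failing round contributes at most $\bar u$. By (3), each later round contributes at most $-5\zeta$. With or without a failure, (4) bounds the sum by $-5\zeta R+2\zeta R+\bar u+5\zeta\le-2\zeta R$. This proves (7).

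Passing to hats changes (7) by at most $R(1+C_1)\gamma\le\zeta R$. So $\chi\Pi^1\le-\ell K\zeta R+C_0K\le-2K$. Since $\chi\Pi^2\le K$ and $\chi\Pi^3\le0$, the claim holds.

Let $\Pi''=\chi\min\{\chi\Pi',-K\}$. By the claim, $E\big[|\Pi''-\Pi'|\,\big|\,\mathcal I\big]$ is negligible. Define
$$\Pi_i=\Pi''-\kappa\,\widehat{1\{a_i^T\ne x_i\}}-\hat f,$$
where $f(a^0)$ is $i$'s expected payoff from conforming when the last term is omitted. This gives (b). For observations inconsistent with the opponents' strategies, set $\Pi_i=-2\chi$.

**Step 6: Incentives.** Player $i$'s history and $a^0$ are determined by $\mathcal I$. We may therefore replace any term of her payoff by its expectation given $\mathcal I$.

Let $\rho_r$ be the probability, given $\mathcal I$, that all rounds before $r$ are clear. It depends only on those rounds. By conditional independence, the penalty for round $r$ in $\Pi^1$ has expectation $L_r\kappa_r\rho_r\psi_r$. If $\psi_r\ne\varphi_r$, some earlier statistic $Y_i$ differs from $y$ by at least $\nu>4\gamma$, so $\rho_r$ is negligible. If all earlier statistics $Y_i$ are within $2\gamma$ of $y$, then $1-\rho_r$ is negligible.

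Both $\sum_{t=1}^{T-1}u_i(a^t)-\sum_rL_rU_r$ and $\Pi^2$ are neutral with mean zero. Apart from neutral terms, negligible terms and terms fixed at date $0$, her payoff is therefore
$$-\sum_rL_r\kappa_r\rho_r\varphi_r+\sum_{\text{own}}\mathcal E(\xi)\Omega-\kappa1\{a_i^T\ne x_i\}.\tag{8}$$
When she conforms, (8) has negligible mean, as does each $\mathcal E(\xi)$. Hence $f(a^0)=u_i(a^0)+o(1)$ and $\chi\Pi_i\le-K+O(1)$. This gives (c).

A deviation at date $T$ lowers (8) by $\kappa$. Consider a one-shot deviation at a date $t$ in round $r$, and condition on the complete history before $t$. The deviation raises $E\varphi_r$ by $1/L_r$. It leaves earlier rounds unchanged, and $\varphi_{r'}=0$ for $r'>r$ in either case. So it costs $\kappa_r\rho_r$ in the first term of (8).

For a term $\mathcal E(\xi)\Omega$, fix the future draws as well. The conditional mean of $\mathcal E(\xi)$ is then $e^{-\lambda\gamma K}$ times the product of the factors whose date $t_i$ precedes $t$. It does not depend on $i$'s behavior. As the future draws vary, it stays in an interval $[\underline{\mathcal E},3\underline{\mathcal E}]$, because only the factor of the current batch can change.

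For $r'<r$, $\Omega_{r'}$ is already fixed. Under either behavior $\Omega_r$ is determined by the draws. The deviation lowers it by at least $e^{-C\log^2K}/K$ if $t$ is drawn as $t_0$, and leaves it unchanged otherwise. The expected loss in $\mathcal E(\xi)\Omega$ is thus at least
$$\underline{\mathcal E}\Big(\beta^r\,\frac{e^{-C\log^2K}}{L_r}-6K^C\sum_{r'>r}\beta^{r'}\Big)\ \ge\ \underline{\mathcal E}\,\beta^{r+1}>0$$
for large $K$.

There are now two cases. If all earlier statistics $Y_i$ are within $2\gamma$ of $y$, then $\kappa_r\rho_r$ is at least $\kappa$ minus a negligible amount. Otherwise (5) gives $\underline{\mathcal E}\ge e^{\lambda\gamma K/2}$ for some own sequence, and $\underline{\mathcal E}\beta^{r+1}\ge\kappa$ for large $K$. Since $\kappa>\eta'$, (a) follows. ∎

### 3.4 Paying the Transfers through Strict Play

We now remove the outsider. Play is divided into *stages*. Each stage has a *body* and a final period, its *link*, which serves as date $0$ of the next stage. In every stage, $\chi_i=1$ if $c(i)$ played $1$ at date $0$, and $\chi_i=-1$ otherwise. There are three kinds of stage, and a public draw selects each stage just before its body begins. The constant $B\ge1$ is chosen below.

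**Block.** The players follow Lemma 7, with date $T$ as the link. A report follows with probability $1/(3B)$. Otherwise another block follows.

**Report.** Each player encodes her observations in the preceding block, dates $0,\dots,T$, as a binary string of a common length. She plays each digit $D$ times. An audit follows, of all dates from that block's date $0$ through the report's link.

**Audit of a set of dates $I$.** Let $d_j\in O_j^I$ be $j$'s observations at these dates. The body has one date $(j,d)$ for each $j$ and each $d\in O_j^I$. Let $L$ be its length. Player $j$ plays $1$ at date $(j,d_j)$ and $0$ at all other body dates. The device then uniformly draws a body date $t^*$ and a profile $d^*\in\prod_jO_j^I$. Put $I^*=\{t^*\}\cup\{(j,d_j^*):j\in N\}$.

With probability $1/2$, an audit is followed by a block. Otherwise it is followed by an audit of its link together with a set of at most $2n$ of its body dates, drawn uniformly among such sets. Stage lengths are therefore bounded. The game starts with an audit of $I=\varnothing$, in which $\chi_i=1$ and all terms referring to date $0$ are omitted.

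At the link of a report or audit, $c(i)$ plays $1$ if a fresh public uniform number is below a threshold $q_i$, and $0$ otherwise. The numbers for different players are independent. We specify $q_i$ below. It depends on the draws and on her observations: those at date $0$ and in the body for a report, and those at date $0$ and in $I^*$ for an audit. Once the draws are made, her link action is a binary function of these observations, called her *link rule*. There are finitely many possible link rules.

The *anchor* of stage $k$ is the complete history through the actions, but not the signals, at date $0$ of stage $k-2$. It is empty if there is no such date. The next lemma holds for arbitrary link rules.

**Lemma 8.** *Fix $i$ and a report or audit. For each date $t$ of its body or link, there is a variable $\Psi_t$, determined by play through $t$, with the following properties.*

*(a) Given the anchor, any history $h_i$ at $t$, and the action $a_i^t$, the mean of $\Psi_t$ is $0$ if $a_i^t$ is prescribed. It is at least $\eta'$ otherwise.*

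*(b) The sum $\Psi=\sum_t\Psi_t$ can be written as $\sum_{I'}\Psi^{I'}$, where $I'$ ranges over the sets that may be audited next. Each $\Psi^{I'}$ is a function of the opponents' observations at $I'$. These functions are determined by the kind and size of the stage, $I^*$ and $i$'s link rule.*

**Proof.** Let $I$ be a set of dates before $t$ whose signals come after the anchor. Call $I$ *sealed at $t$* if the opponents' actions at dates before $t$ and outside $I$ do not depend on their signals at $I$. For $d\in O_i^I$, put $w_d=\prod_{t'\in I}w_{d^{t'}}(o_{-i}^{t'})$. If $I$ is sealed at $t$, then
$$E[w_d\,|\,\text{anchor},h_i]\ \begin{cases}\ge1&\text{if }i\text{ observed }d\text{ at }I,\\=0&\text{otherwise.}\end{cases}\tag{9}$$

To see this, fix the anchor, the draws and $i$'s actions. The probability of her signals is the sum of $\prod_{t'}p(s^{t'}|a^{t'})$ over the opponents' signals. Sum first over the dates in $I$, from the latest to the earliest. The factors at other dates do not involve these signals. With $w_d$ inserted, each summation gives the indicator in (1), whatever the opponents' actions are. Without $w_d$, each gives at most $1$. Taking the ratio proves (9).

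We next construct variables $\Gamma(a_i)$, determined before date $t$ is played, whose conditional mean is $0$ if $a_i$ is prescribed and at least $1$ otherwise.

In a report, the set of all dates from the block's date $0$ through $t-1$ is sealed. Let $\Gamma(a_i)$ be the sum of $w_d$ over the observations $d$ on this set for which $a_i$ is not prescribed.

In an audit, the audited set $I$ is sealed at the start of the body. After a report this holds because every earlier date outside $I$ precedes $I$. After an audit it holds because body actions do not depend on body signals and the link belongs to $I$. We must also cancel what $i$ learns during the current body. Put
$$w^0=\sum_{(a_i,s_i)\in O_i}p_i(s_i|a_i,0_{-i})\,w_{(a_i,s_i)}.$$
Let $I_t=I^*$ if $t$ is the link, and $I_t=\varnothing$ otherwise. Let $Z$ be the set of body dates before $t$ and outside $I_t$ at which some opponent plays $1$. Define
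$$\Gamma(a_i)=p_{\min}^{-L}\sum_{(d,d')}w_d\,w_{d'}\prod_{t'\in Z}w^0(o_{-i}^{t'}),$$
where the sum runs over the $(d,d')\in O_i^I\times O_i^{I_t}$ for which $a_i$ is not prescribed.

The opponents' body actions are fixed when the body starts. Sum over their signals at a body date $t'<t$, as in the proof of (9). If $t'\in I_t$, the result is the indicator in (1). Otherwise it is $p_i(s_i^{t'}|a_i^{t'},0_{-i})\ge p_{\min}$, whether or not $t'\in Z$. None of these numbers depends on $d_{-i}$. Now apply (9) at the start of the body. The probability of $i$'s signals can only have fallen since then, so $\Gamma(a_i)$ has the required mean.

In both cases, set
$$\Psi_t=\eta'\sum_{(a_i,s_i)\in O_i}\Gamma(a_i)\,e_{(a_i,s_i)}(o_{-i}^t).$$
Then (a) follows from (2).

For a report, (b) is immediate. For an audit, multiply $\Psi_t$ by
$$1=\sum_{d''_{-i}}\ \prod_{j\ne i}1\{j\text{ plays }1\text{ at }(j,d_j'')\}.$$
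In the term indexed by $d_{-i}''$, we may evaluate $w_d$ and $Z$ at $d_{-i}=d''_{-i}$. That term then involves only the $n-1$ dates $(j,d_j'')$, the set $I_t$ and the date $t$. These include at most $2n$ body dates, which proves (b). ∎

It remains to define the thresholds. Fix $i$, and write $c=c(i)$ and $\chi=\chi_i$.

**The threshold in a report.** Fix $\chi$ and the block's draws. Let $d$ and $d'$ range over the opponents' block observations with this value of $\chi$. Let $a_{-i}^t(d')$ be the actions that encode $d'$. Define
$$Z_{d'}=\prod_{t\in\text{body}}\Big(1-\lambda_0\big[1\{a_{-i}\ne a_{-i}^t(d')\}\big]_c(o_c^t)\Big),$$
where $\lambda_0\in(0,1)$ is small enough to make all factors nonnegative. The conditional mean of each factor does not depend on $i$'s action, so $Z_{d'}$ is neutral. When the truth is $d$, its mean $M(d,d')$ is $1$ if $d'=d$, and at most $(1-\lambda_0)^D$ otherwise.

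By Lemma 7(c), $\chi(\Pi_i+\chi)\le-1$. Choose $D$ so large that $M$ is invertible and the vector $z=M^{-1}(\Pi_i+\chi)$ satisfies $\chi z\le0$. Then $\tilde\Pi=\sum_{d'}Z_{d'}z(d')$ is neutral, has mean exactly $\Pi_i+\chi$, and satisfies $\chi\tilde\Pi\le0$.

Let $\tilde u$ be the sum of $[u_i]_c(o_c^t)$ over date $0$ and the body. For a constant $\Lambda$, set
$$\tau=(\Lambda-3B)\chi+3B\tilde\Pi-\tilde u,\qquad 2q_i-1=\frac{\tau}{\Lambda-2B}.$$

**The threshold in an audit of $I$.** Let $G(d_{-i})=\Psi^I/\Pr(I)$. Here $\Psi^I$ comes from the preceding stage, and $\Pr(I)$ is the probability that this audit follows that stage. In the first stage, $G=0$. Define
$$\tilde G=|O_{-i}^I|\,G(d_{-i}^*)\prod_{j\ne i}[1\{a_j=1\}]_c\big(o_c^{(j,d_j^*)}\big),\qquad\tilde u=[u_i]_c(o_c^0)+L\,[u_i]_c(o_c^{t^*}).$$
The dates $(j,d_j^*)$ are distinct, so $\tilde G$ is neutral with mean $G(d_{-i})$. Set
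$$\tau=(\Lambda-2B)\chi-\tilde G-\tilde u,\qquad 2q_i-1=\frac{\tau}{\Lambda-B}.$$

By Lemma 8(b), the functions $G$ belong to a finite set that does not depend on $B$ or $\Lambda$. Choose $B$ larger than every value of $|\tilde u|$ in a report and of $|\tilde G|+|\tilde u|$ in an audit. Then choose $\Lambda$ so large that $\chi\tau>0$ always. In both cases $\chi\tau$ is below the denominator, so $q_i\in(0,1)$. This completes the definition of $\sigma$.

To keep account of $i$'s payoffs, attach to stage $k$ the *promise*
$$\pi_k=\begin{cases}\Lambda\chi&\text{in a block,}\\ \Lambda\chi+3B\,\Pi_i&\text{in a report,}\\(\Lambda-2B)\chi-G(d_{-i})&\text{in an audit.}\end{cases}$$
Let $X_k=\sum u_i(a^t)+\pi_{k+1}-\pi_k$, where the sum runs over date $0$ and the body of stage $k$.

**Lemma 9.** *Condition on the anchor of stage $k$ and on any history $h_i$ at a date $t$ in its body or link. Compare conforming with a one-shot deviation at $t$.*

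*(a) The deviation lowers the mean of $X_k$ by at least $\eta'$.*

*(b) For $k'>k$, $X_{k'}$ has mean zero under both behaviors, even conditional on the draws made before its body.*

**Proof.** Let $\chi'$ be the value of $\chi$ in the next stage. Averaged over the choice of that stage, $\pi_{k+1}$ equals

- $\Lambda\chi+\Pi_i$ after a block, since then $\chi'=\chi$;
- $(\Lambda-2B)\chi'-\Psi$ after a report;
- $(\Lambda-B)\chi'-\Psi$ after an audit.

So in a block, $X_k$ is the payoff in Lemma 7 plus a neutral term of mean zero.

In a report or audit, the term in $\chi'$ averages to $\tau$ over the controller's uniform number. By construction, $\tau+\sum u_i-\pi_k$ is neutral. Its mean is zero given the choice of stage and the history through the actions at date $0$. Hence $X_k$ is $-\Psi$ plus neutral terms of mean zero.

Part (a) now follows from Lemmas 7(a) and 8(a). In the second case, the earlier $\Psi_{t'}$ are fixed and the later ones have mean zero. Part (b) follows from Lemmas 7(b) and 8(a) by iterated expectations, since later anchors contain earlier ones. Deviations at a link are covered because Lemma 7(b) holds for every $a^0$. ∎

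### 3.5 Discounting and Perturbations

**Proof of Theorem 5.** Record each draw only through its effect: the choice of stage, the sampled dates, the thresholds $\theta_r$, the profile $d^*$, or the link rules. Actions and the law of the next record then depend only on the position in the current stage and on the observations and records since date $0$ two stages earlier. So $\sigma$ is a profile of finite automata. The process of records does not depend on actions or signals.

Call an audit a *reset* if all its link rules are identically $1$ and a block follows. From the link of a reset onward, play under $\sigma$ has the same law whatever happened before. The $q_i$ take finitely many positive values. Hence the waiting time to a reset has a uniformly geometric tail, and its law does not depend on $(g',p',\delta)$.

Fix an anchor, a history $h_i$ at date $t$ of stage $k$, and a one-shot deviation. Let $\bar k>k$ be the first later reset and $\bar t$ the date of its link. In the game $(g',p',\delta)$, the conditional loss from the deviation is the fall in
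$$E\sum_{t'=t}^{\bar t-1}\delta^{t'-t}g_i'(a^{t'}).\tag{10}$$
This expression also makes sense at $\delta=1$.

At $(g,p,1)$, the sum $X_k+\dots+X_{\bar k}$ telescopes, and $\pi_{\bar k+1}=\Lambda$. Its mean therefore differs from (10) only by terms that the deviation does not affect. Whether $k'\le\bar k$ is determined by the draws before the body of stage $k'$. So Lemma 9 shows that the loss is at least $\eta'$.

The conditional law of the automata's states at $t$ is determined by their states and actions at the anchor, together with the records and $i$'s observations since then. There are finitely many such cases, and in each the law is continuous in $p'$ by full support. Together with the geometric tail, this shows that the losses form a finite family of continuous functions of $(g',p',\delta)$, including at $\delta=1$. All of them exceed $\eta$ near $(g,p,1)$. Averaging over anchors gives Definition 1.

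Finally, the links of the resets divide play into independent, identically distributed cycles. The discounted average payoff from the start of a cycle is
$$E\Big[\sum_{\text{cycle}}\delta^{t}g'(a^t)\Big]\Big/E\Big[\sum_{\text{cycle}}\delta^{t}\Big],$$
with time counted from that start. This is continuous up to $\delta=1$. At $(g,p,1)$ it equals $v$, because the promise is $\Lambda$ at both ends of a cycle and the $X_k$ have mean zero. The weight of the periods before the first reset vanishes as $\delta\to1$. ∎

**Proof of Theorem 6.** Choose finitely many points of $\mathrm{int}\,V^\eta$ whose convex hull contains $W$ in its interior. Apply Theorem 5 to each, with $\epsilon$ so small that the hull of the resulting payoffs still contains $W$. Then use the convexity of $E^\eta(\delta)$. ∎

## 4 A Uniformly Strict Folk Theorem without Communication

We first check that the monitoring conditions are generic.

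**Lemma 10.** *Suppose that $|S_i|\ge|A_{-i}|$ and $|A_i||S_i|\le|S_{-i}|$ for all $i$. Then full support and both identifiability conditions hold on an open set of monitoring structures of full measure. For $n\ge3$, both inequalities hold when $S_i=A_{-i}$ for all $i$.*

**Proof.** Each condition requires a matrix with no more rows than columns to have full row rank. A positive matrix with this property can be rescaled by rows to satisfy the adding-up constraints. So each condition fails only on the zero set of a nonzero polynomial. If $S_i=A_{-i}$, then $|A_i||S_i|=|A|\le|A_{-j}||A_{-k}|\le|S_{-i}|$ for distinct $j,k\ne i$. ∎

Let $V^*$ be the set of feasible payoffs that give each player at least her pure minmax payoff.

**Theorem 11.** *Under the assumptions of Theorem 5, fix $\eta>0$ with $\mathrm{int}\,V^\eta\ne\varnothing$.*

*(a) Suppose that each player has a pure minmax profile at which every other action of hers earns at least $\eta$ less. Then every compact subset of $\mathrm{int}\,V^*$ lies in $E^\eta(\delta)$ for all large $\delta$.*

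*(b) Suppose that for each $i$ there is $a_{-i}^*$ with $g_i(a_i,a_{-i}^*)\le g_i(a)$ for all $a$. Then $E^\eta(\delta)$ converges to $V^\eta$ in the Hausdorff distance as $\delta\to1$.*

**Proof.** In (a), $\underline v_i^\eta$ is the pure minmax payoff, so $V^\eta=V^*$ and Theorem 6 applies. In (b), $m_i^\eta(a_i,\mu)\ge m_i^\eta(a_i,a^*_{-i})$ for every $\mu$, so $\bar V^\eta=V^\eta$. A compact convex set with nonempty interior is approximated by compact subsets of its interior. Theorems 2 and 6 now give the result. ∎

The hypothesis in (a) is one half of MOP's $\eta$-best response property. Their folk theorem also requires an $\eta$-strict best response at each player's favorite profile. We do not need this second half. On the other hand, we use public randomization, and our monitoring conditions differ from theirs.

For an example of (b), let $A_i=\{0,1\}$ and $g_i(a)=b\sum_{j\ne i}a_j-a_i$, with $b(n-1)>1$. Then $\underline v_i^\eta=\max\{0,\eta-1\}$. For almost every monitoring structure with $S_i=A_{-i}$, there are three regimes.

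- If $\eta\le1$, the limit set is all of $V^*$.
- If $1<\eta<b(n-1)$, it is $\{v\in V:v_i\ge\eta-1\text{ for all }i\}$, which still contains the full cooperation payoff.
- If $\eta>b(n-1)$, no $\eta$-USE exists at any discount factor, and none would exist under perfect monitoring.

## 5 Discussion

**The Role of Correlation**

Some correlation among signals is necessary, by an argument of Matsushima [13]. Suppose that signals are independent given actions, and that equilibrium actions before period $t$ depend only on the draws. A player's signals then tell her nothing about her opponents' histories, so her unique optimal action at $t$ ignores them. By induction, nobody responds to signals, and only stage-game equilibria are played. Lemma 10 shows that, with suitable signal sets, arbitrarily small perturbations of such a structure satisfy our conditions. The required discount factor depends on the perturbation.

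**Scope of the Results**

When $\bar V^\eta\ne V^\eta$, we have only inner and outer bounds on the limit set. Private signals may make a pure strategy unpredictable to a punished player, and our construction does not exploit this. Joint identifiability cannot hold for both players when $n=2$, so the argument needs three players. It also uses public randomization in an essential way, and it gives no useful bound on the size of the automata or on $\underline\delta$.
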